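\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yb}{\mathcal{Y}^{\bot}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\OvA}{\mathrm{OvA}}

\title{Learning to Defer to Multiple Experts:\\ Consistency from a Single Score Update}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of \citet{verma2023}: the softmax and one-vs-all (OvA) surrogates for \emph{learning to defer} (L2D) to multiple experts are calibrated and consistent. For each loss, we write down one update that lowers it by a definite amount whenever two actions are ranked wrongly. For the softmax loss, the update multiplies two exponentiated scores by $1+t$ and $1-t$. For the OvA loss, with any strictly proper composite binary loss, it moves each probability estimate halfway to the truth. The proof needs no surrogate minimizer, no Pinsker inequality, and no theorem transferring calibration to consistency. It also bounds the excess deferral risk by twice the square root of the excess softmax risk. This constant is optimal for every number of experts.
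\end{abstract}

\section{INTRODUCTION}

A diagnostic model in a clinic may be able to hand a case to any of several specialists. \emph{Learning to defer} (L2D) \citep{madras2018} trains the prediction and the handover together. The error rate of the combined system is hard to optimize, so training uses a surrogate loss. One must then show that near-optimal surrogate risk forces near-optimal decisions.

\citet[Theorems 3.1 and 3.2, Corollary 3.3]{verma2023} gave this guarantee for two multi-expert surrogates. The usual route to such a result has three stages. One finds the minimizer of the conditional surrogate risk, shows that near-minimizers make the same decisions, and passes from conditional risks to population risks. The first stage is a quick calculation. The other two rest on divergence inequalities or general calibration theory, and they cannot be skipped. For instance, the softmax loss has no minimizer at all when a label has conditional probability zero.

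In this paper, we replace that route by one comparison. To show that a score vector is far from optimal, it suffices to name a better one. We do so with a formula, which also produces a measurable competitor for the population risk. Calibration and consistency then follow from the same inequality. We recover both theorems and the corollary in full, and no cited result is used in the proofs.

\section{LEARNING TO DEFER}

\paragraph{Data}
An example consists of features $x\in\mathcal X$, a label $y\in\mathcal Y=\{1,\dots,K\}$, and expert predictions $m_1,\dots,m_J\in\mathcal Y$. Their joint distribution is arbitrary, so the experts may be dependent. The set of \emph{actions} is $\Yb=\mathcal Y\cup\{\bot_1,\dots,\bot_J\}$, where $\bot_j$ hands the case to expert $j$. We record which actions would be correct in a vector $z$, with conditional mean $p(x)$:
\[
z_k=\mathbb I[y=k],\qquad z_{\bot_j}=\mathbb I[m_j=y],\qquad p(x)=\E[z\mid x]\in[0,1]^{K+J}.
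\]

\paragraph{Models and Learning}
A model is a measurable map $g:\mathcal X\to\R^{K+J}$ with one score per action. Its \emph{classifier} returns the highest-scoring label. Its \emph{rejector} defers to the highest-scoring expert unless that label scores strictly higher. Other ties are broken by index. The system thus takes an action $a(g)$ of maximal score, and its $0$--$1$ risk is
\[
L_{0-1}(g)=1-\E\,z_{a(g(x))}=1-\E\,p_{a(g(x))}(x).
\]
The Bayes rule therefore takes an action with the largest $p_c(x)$, and the excess risk is
\begin{equation}\label{eq:gap}
\Delta_{0-1}(g)=\E\,d(g(x),p(x)),\qquad d(g,p)=\max_c p_c-p_{a(g)}\in[0,1].
\end{equation}
When the input is fixed, $g$ and $p$ denote vectors.

\paragraph{Softmax Surrogate}
The first loss of \citet{verma2023} charges the negative log-softmax of the true label and of each correct expert. Collecting terms gives
\begin{equation}\label{eq:sm}
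\psi_{\SM}(g,z)=\Big(\sum_c z_c\Big)\log\sum_c e^{g_c}-\sum_c z_cg_c .
\end{equation}

\paragraph{One-vs-All Surrogate}
Their second loss applies a Borel binary loss $\phi:\R\to[0,\infty)$ to each action:
\begin{equation}\label{eq:ova}
\psi_{\OvA}(g,z)=\sum_c\big[z_c\,\phi(g_c)+(1-z_c)\,\phi(-g_c)\big].
\end{equation}
Here $\phi$ is \emph{strictly proper composite} \citep{reid2010}, in the following sense. A continuous nondecreasing inverse link $\gamma^{-1}$ maps the scores onto an interval $I$ with $(0,1)\subseteq I\subseteq[0,1]$. The link $\gamma:I\to\R$ satisfies $\gamma^{-1}(\gamma(q))=q$, so it is increasing. Finally, there is a function $\lambda$ on $I\times[0,1]$ such that
\begin{equation}\label{eq:proper}
v\,\phi(s)+(1-v)\,\phi(-s)=\lambda\big(\gamma^{-1}(s),v\big),
\qquad
\lambda(q,q)<\lambda(q',q)\ \text{ for distinct }q,q'\in I .
\end{equation}
Thus $\lambda(q,v)$ is the expected loss of the estimate $q$ when the true probability is $v$. We do not assume that $\phi$ is convex or continuous.

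\paragraph{Calibration and Consistency}
Both losses are nonnegative and affine in $z\in[0,1]^{K+J}$. The conditional risk is therefore $\psi(g,p)$, and the population risk is $R(g)=\E\,\psi(g(x),p(x))$. Let $R^*$ be its infimum over all measurable models, which is finite because $R(0)$ is. We write $\Delta_{\SM}(g)$ or $\Delta_{\OvA}(g)$ for $R(g)-R^*$. A surrogate is \emph{calibrated} if for every $p$ and $\epsilon>0$ there is a $\delta>0$ such that
\begin{equation}\label{eq:cal}
d(g,p)\ge\epsilon\quad\Longrightarrow\quad\psi(g,p)\ge\inf_{g'}\psi(g',p)+\delta .
\end{equation}
It is \emph{consistent} if, for every distribution, $R(g_n)\to R^*$ implies $\Delta_{0-1}(g_n)\to0$.

\section{CONSISTENCY FROM A SINGLE UPDATE}

Suppose that $d(g,p)\ge\epsilon>0$. Then the chosen action $a$ and a best action $b$ are ranked wrongly:
\begin{equation}\label{eq:wrong}
g_a\ge g_b,\qquad p_b-p_a\ge\epsilon .
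\end{equation}
To prove calibration, it is enough to turn Equation~\ref{eq:wrong} into a vector $g'$ whose loss is smaller by an amount depending only on $\epsilon$.

\subsection{Softmax Surrogate Loss}

Set $t=(p_b-p_a)/2\in(0,\frac12]$ and change just two scores:
\begin{equation}\label{eq:smup}
e^{g'_b}=(1+t)\,e^{g_b},\qquad e^{g'_a}=(1-t)\,e^{g_a}.
\end{equation}
The larger weight loses the same fraction that the smaller weight gains, so the softmax normalizer cannot grow. Only the linear term of Equation~\ref{eq:sm} remains, and its change does not involve $g$.

\begin{theorem}\label{thm:sm}
The loss $\psi_{\SM}$ is convex in $g$ and calibrated. Under Equation~\ref{eq:wrong}, the update in Equation~\ref{eq:smup} satisfies
\[
\psi_{\SM}(g,p)-\psi_{\SM}(g',p)\ge(p_b-p_a)^2/4 .
\]
\end{theorem}

Appendix~\ref{app:sm} gives the proof.

\subsection{One-vs-All Surrogate Loss}

For the OvA loss, move every probability estimate halfway to the truth:
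\begin{equation}\label{eq:ovaup}
q_c=\gamma^{-1}(g_c),\qquad q'_c=\frac{q_c+p_c}{2},\qquad g'_c=\gamma(q'_c).
\end{equation}
The midpoint either equals $q_c$ or lies in $(0,1)$. Hence $g'_c$ is a finite score even when $p_c\in\{0,1\}$.

\begin{theorem}\label{thm:ova}
For every strictly proper composite $\phi$, the loss $\psi_{\OvA}$ is calibrated. For each $\epsilon\in(0,1]$ there is a $\delta_\phi(\epsilon)>0$, depending only on $\phi$ and $\epsilon$, such that under Equation~\ref{eq:wrong} the update in Equation~\ref{eq:ovaup} satisfies
\[
\psi_{\OvA}(g,p)-\psi_{\OvA}(g',p)\ge\delta_\phi(\epsilon).
\]
\end{theorem}

The proof, in Appendix~\ref{app:ova}, uses the sign of an affine function at two points. Applying the updates input by input gives the population statement.

\begin{corollary}\label{cor:cons}
For every distribution, every measurable $g$, and every $\epsilon\in(0,1]$,
\[
\Delta_{0-1}(g)\le2\sqrt{\Delta_{\SM}(g)},
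\qquad
\Delta_{0-1}(g)\le\epsilon+\frac{\Delta_{\OvA}(g)}{\delta_\phi(\epsilon)} .
\]
Hence both surrogates are consistent. Any minimizer of either risk yields the Bayes classifier and rejector almost surely, up to ties between equally good actions.
\end{corollary}

Appendix~\ref{app:cons} proves the corollary, which completes the argument. Appendix~\ref{app:extra} adds two facts that the argument does not use: the constant $2$ is optimal, and the OvA loss is minimizable.

\section{RELATED WORK}

\paragraph{Learning to Defer}
The single-expert losses are due to \citet{mozannar2020} and \citet{verma2022}. Our use of the vector $z$ is the former's cost-sensitive reduction. \citet{verma2023} treat the multi-expert softmax loss by solving its first-order conditions. They split the OvA loss into binary problems, identify the minimizer of each, and invoke \citet{steinwart2007} for consistency. We keep only the splitting.

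\paragraph{Excess Risk Bounds}
\citet{mao2024} transfer multiclass bounds to a family of deferral surrogates. They allow general costs and restricted hypothesis classes, which we do not study. For the softmax loss, their reduction gives the constant $\sqrt{2(J+1)}$, as recorded by \citet{montreuil2026}, where Corollary~\ref{cor:cons} has $2$. The shortest earlier complete argument that we know gives the same $\sqrt{2(J+1)}$. It normalizes $p$, identifies the conditional excess risk with a multiple of a Kullback--Leibler divergence, applies Pinsker's inequality, and interchanges infimum and expectation. Equation~\ref{eq:smup} replaces all four steps. \citet{montreuil2026} also prove a dimension-independent bound for the logistic OvA loss.

\paragraph{Two-Score Comparisons}
Altering two scores is an established technique. \citet{zhang2004} swaps scores to show that minimizers preserve order, and \citet{pires2016} reduce multiclass calibration functions to two-coordinate problems. Closest to our softmax step is the cross-entropy analysis of \citet{mao2023}. They move mass between the predicted and best labels with the normalizer held fixed, optimize the amount moved, and then take the worst case over scores. We let the normalizer decrease. The step can then be chosen without looking at the scores, and both optimizations disappear.

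\paragraph{Proper Losses}
\citet{agarwal2014} bounds probability estimation error for strongly proper losses. \citet{bao2025} cover all strictly proper losses through the Savage representation and a modulus of convexity defined by midpoint Jensen gaps. Applied to each coordinate, their results give another route to OvA calibration. Midpoints are therefore not new here. Neither is the monotonicity of the function $u$ in Appendix~\ref{app:ova}, which is the canonical link \citep{reid2010}. We use the midpoint as a competing model, which removes the need for the convex analysis and for a separate minimizability step.

\section{CONCLUSIONS}

One explicit update per loss proves that both multi-expert surrogates are calibrated and consistent. The resulting bounds depend on neither $K$ nor $J$. The updates involve the unknown $p(x)$, so they serve as proof devices only. For future work, one could ask which restricted model classes contain good enough approximations to them.

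\begin{thebibliography}{99}

\bibitem[Agarwal(2014)]{agarwal2014}
S.~Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. \emph{JMLR}, 15, 2014.

\bibitem[\'Avila Pires and Szepesv\'ari(2016)]{pires2016}
B.~\'Avila Pires and C.~Szepesv\'ari. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

\bibitem[Bao and Takatsu(2025)]{bao2025}
H.~Bao and A.~Takatsu. Proper losses regret at least $1/2$-order. \emph{JMLR}, 26, 2025.

\bibitem[Madras et~al.(2018)]{madras2018}
D.~Madras, T.~Pitassi, and R.~Zemel. Predict responsibly: Improving fairness and accuracy by learning to defer. In \emph{NeurIPS}, 2018.

\bibitem[Mao et~al.(2023)]{mao2023}
A.~Mao, M.~Mohri, and Y.~Zhong. Cross-entropy loss functions: Theoretical analysis and applications. In \emph{ICML}, 2023.

\bibitem[Mao et~al.(2024)]{mao2024}
A.~Mao, M.~Mohri, and Y.~Zhong. Principled approaches for learning to defer with multiple experts. In \emph{ISAIM}, 2024. arXiv:2310.14774.

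\bibitem[Montreuil et~al.(2026)]{montreuil2026}
Y.~Montreuil, A.~Carlier, L.~X. Ng, and W.~T. Ooi. Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414, 2026.

\bibitem[Mozannar and Sontag(2020)]{mozannar2020}
H.~Mozannar and D.~Sontag. Consistent estimators for learning to defer to an expert. In \emph{ICML}, 2020.

\bibitem[Reid and Williamson(2010)]{reid2010}
M.~D. Reid and R.~C. Williamson. Composite binary losses. \emph{JMLR}, 11, 2010.

\bibitem[Steinwart(2007)]{steinwart2007}
I.~Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 26, 2007.

\bibitem[Verma and Nalisnick(2022)]{verma2022}
R.~Verma and E.~Nalisnick. Calibrated learning to defer with one-vs-all classifiers. In \emph{ICML}, 2022.

\bibitem[Verma et~al.(2023)]{verma2023}
R.~Verma, D.~Barrej\'on, and E.~Nalisnick. Learning to defer to multiple experts: Consistent surrogate losses, confidence calibration, and conformal ensembles. In \emph{AISTATS}, 2023. arXiv:2210.16955.

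\bibitem[Zhang(2004)]{zhang2004}
T.~Zhang. Statistical analysis of some multi-category large margin classification methods. \emph{JMLR}, 5, 2004.

\end{thebibliography}

\appendix

\section{Proofs and Derivations}

\subsection{Proof of Theorem \ref{thm:sm}: Calibration of $\psi_{\SM}$}\label{app:sm}

Equation~\ref{eq:sm} is a nonnegative multiple of log-sum-exp minus a linear function, so it is convex in $g$.

The update changes $\sum_ce^{g_c}$ by $t(e^{g_b}-e^{g_a})\le0$. Since $p_a=p_b-2t$ and $p_b\le1$,
\begin{align*}
\psi_{\SM}(g,p)-\psi_{\SM}(g',p)
&\ge p_b\log(1+t)+p_a\log(1-t)\\
&\ge\log(1-t^2)-2t\log(1-t)
=\sum_{k\ge1}\frac{2t^{k+1}-t^{2k}}{k}\ \ge\ t^2 .
\end{align*}
The last step holds because every term of the series is nonnegative and the first is $t^2=(p_b-p_a)^2/4$. Equation~\ref{eq:cal} follows with $\delta=\epsilon^2/4$. \qed

\subsection{Proof of Theorem \ref{thm:ova}: Calibration of $\psi_{\OvA}$}\label{app:ova}

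Put $u(q)=\lambda(q,0)-\lambda(q,1)$. For distinct $q,q'\in I$, the function $D(v)=\lambda(q,v)-\lambda(q',v)$ is affine with slope $u(q')-u(q)$. Strict properness says that $D(q)<0<D(q')$. The slope therefore has the sign of $q'-q$, so $u$ is strictly increasing. Moreover, if $q'$ is the midpoint of $q$ and $v$, then
\[
D(v)=D(q')+(q'-q)\big(u(q')-u(q)\big)\ge|q'-q|\,|u(q')-u(q)| .
\]
This also holds when $q=q'$. Summing over actions gives
\[
\psi_{\OvA}(g,p)-\psi_{\OvA}(g',p)\ge\sum_c|q'_c-q_c|\,|u(q'_c)-u(q_c)| .
\]
Under Equation~\ref{eq:wrong} we have $q_a\ge q_b$, and so
\[
(q'_b-q_b)+(q_a-q'_a)=\tfrac12(p_b-p_a)+\tfrac12(q_a-q_b)\ge\epsilon/2 .
\]
One of these two estimates thus moves by at least $\epsilon/4$. With $n=\lceil8/\epsilon\rceil$, it crosses a whole cell $[\frac in,\frac{i+1}n]\subseteq I$ for some integer $i$. Its term in the sum is then at least
\[
\delta_\phi(\epsilon):=\frac\epsilon4\ \min_{i:\ [\frac in,\frac{i+1}n]\subseteq I}\Big[u\big(\tfrac{i+1}n\big)-u\big(\tfrac in\big)\Big].
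\]
The minimum is over finitely many positive numbers, so $\delta_\phi(\epsilon)>0$ and Equation~\ref{eq:cal} follows. \qed

\subsection{Proof of Corollary \ref{cor:cons}: Consistency}\label{app:cons}

We may assume $R(g)<\infty$. Write $d=d(g(x),p(x))$, let $a$ be the chosen action at $x$, and let $b$ be the first maximizer of $p(x)$. Both updates are Borel functions of $(g,p,a,b)$, since $\gamma$ and $\gamma^{-1}$ are monotone. Updating $g$ on a measurable set of inputs therefore gives a measurable model $g'$, and $R(g')\ge R^*$.

For the softmax loss, update on $\{d>0\}$. Theorem~\ref{thm:sm} gives
\[
\Delta_{\SM}(g)\ge R(g)-R(g')\ge\tfrac14\E[d^2]\ge\tfrac14(\E d)^2 .
\]
For the OvA loss, update on $\{d\ge\epsilon\}$. Theorem~\ref{thm:ova} and $d\le1$ give
\[
\Delta_{\OvA}(g)\ge R(g)-R(g')\ge\delta_\phi(\epsilon)\,\Prob(d\ge\epsilon)\ge\delta_\phi(\epsilon)\,(\E d-\epsilon).
\]
By Equation~\ref{eq:gap}, these are the two stated bounds. Consistency follows because $\epsilon$ is arbitrary.

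Finally, let $g$ minimize either risk. For every fixed $a$, $b$ and $\epsilon$, the event in Equation~\ref{eq:wrong} has probability zero, since otherwise updating on it would lower the risk. Almost surely, then, $p_b>p_a$ implies $g_b>g_a$. So the top-scoring label is a most probable label, and the top-scoring action is a Bayes action. \qed

\section{Additional Results}\label{app:extra}

\paragraph{Optimality of the Constant}
Fix $K\ge2$, $J\ge1$ and $d\in(0,1)$. Take a single input with $y=1$. Let the first expert be correct with probability $1-d$, and let the others always be wrong. Give the actions $1$ and $\bot_1$ the score $0$ and all other actions the score $-M$, where $M>0$. The system defers, so $\Delta_{0-1}=d$. As $M\to\infty$, its softmax risk tends to $(2-d)\log2$. The optimal risk is $\min_{0<s<1}[-\log s-(1-d)\log(1-s)]$, with the minimum at $s=1/(2-d)$. Hence
\[
\lim_{M\to\infty}\Delta_{\SM}=(1-d)\log(1-d)-(2-d)\log(1-d/2)=d^2/4+O(d^3).
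\]
Letting $d\to0$ shows that the constant $2$ in Corollary~\ref{cor:cons} cannot be lowered.

\paragraph{Minimizability}
Corollary 3.3 of \citet{verma2023} also asserts an intermediate fact: for each $\epsilon>0$, some measurable model has conditional OvA risk within $\epsilon$ of the infimum at every input. We verify it for completeness. For $v\in[0,1]$ and $n\ge2$, put $v_n=(1-\frac1n)v+\frac1{2n}\in(0,1)$. Since $\lambda$ is nonnegative, proper, and affine in its second argument, every $q\in I$ satisfies
\[
\big(1-\tfrac1n\big)\lambda(v_n,v)\le\lambda(v_n,v_n)\le\lambda(q,v_n)\longrightarrow\lambda(q,v).
\]
Thus $\lambda(v_n,v)\to\inf_q\lambda(q,v)$. Taking $v=p_c(x)$ and the score $\gamma(v_n)$ in each coordinate gives measurable models whose conditional risks converge to the infimum at every $x$. That infimum is therefore measurable. Choosing at each $x$ the first $n$ that comes within $\epsilon$ of it gives the required model.

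\end{document}
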